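\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Transformers Grok: Local minima, generalization\\ and the critical width on modular arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex reformulations make attention networks easy to optimize, but it has remained unclear whether they keep the ability to learn a rule. We prove that they can, on the modular arithmetic tasks where grokking was discovered. We study a softmax attention layer with small scores, frozen value and output weights, and query and key weights trained with weight decay. Given any fixed fraction of the table and polynomially many heads, every local minimum below a very large objective level predicts almost all unseen entries. So does every solution of an explicit convex program. The transition is sharp up to constants: with $h$ heads, the average margin passes from zero to one at a training fraction of order $1/\log h$. If the answer modulo $p$ is written as a string of random digits, $O(\log p)$ heads suffice. Finally, we show that the convex program itself groks. Proximal gradient descent first fits all training pairs while misclassifying all test pairs, stays in this state for a time inversely proportional to the weight decay, and then generalizes in polynomial time. The same holds for the network under perturbed gradient descent.
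\end{abstract}

\section{Introduction}
Convex reformulations are available for two-layer ReLU networks \citep{pe}, quadratic networks \citep{bp} and several variants of attention \citep{sahiner}. \citet{enm} convexified a transformer block by replacing softmax with simplex-constrained weights, and tested it on modular division. This task is known for \emph{grokking}, where test accuracy rises long after the training set has been fitted \citep{power}. They observed a shorter delay and conjectured that grokking is mostly due to the nonlinear and nonconvex structure of transformers. Their theorems, however, concern only the training objective. They do not say whether a tractable convex model can learn such a task, or whether a nonconvex model can be trapped at a solution that only memorizes.

The theory of grokking has a corresponding gap. Weight decay is known to drive a late phase of norm minimization \citep{lyu,boursier}, but these results give stationarity and not generalization. \citet{mohamadi} proved that permutation-equivariant kernel methods need a constant fraction of the addition table modulo $p$. They also proved that quadratic networks with a large $\ell_\infty$-normalized margin generalize from $\widetilde O(p^{5/3})$ pairs, and showed experimentally that training finds such networks. \citet{xvs} proved end-to-end grokking for ridge regression, where the features are fixed.

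Other work describes the learned features. Trained networks use Fourier components \citep{nanda,gromov}, which emerge through a lottery ticket mechanism \citep{he1}. \citet{he2} treat general groups with training on the full table. \citet{tian} shows that $O(p\log p)$ samples preserve the Fourier maxima of a single-neuron energy. A recent preprint proves generalization by using cyclic symmetry to reduce the dynamics to a small system \citep{fibers}. We are not aware of an earlier generalization theorem for this task that covers all local minima, or a convex training problem of polynomial size.

In this paper we prove both. The main observation is that among $h$ random output vectors, some are correlated with any given Fourier mode $\sqrt{\log h}$ times more than is typical. This lowers the norm needed to represent the rule, until the rule is cheaper than memorization, as in the account of \citet{varma}. Second-order stationarity forces the network to use this saving.

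\subsection{Contributions}
\begin{itemize}
\item We bound the objective at every approximate local minimum of a wide attention layer, below a very large objective level (Theorem~\ref{t:land}).
\item We show that all these points, and all solutions of a convex program, generalize. We locate the critical width for the average margin by matching bounds (Theorem~\ref{t:gen}), and show that a bounded number of frequencies per head carries that margin (Proposition~\ref{p:freq}).
\item With multi-digit outputs we need only $O(\log p)$ heads, and polynomial size suffices for a vanishing fraction of the table (Theorem~\ref{t:dig}).
\item We prove that both the convex and the nonconvex model grok (Theorem~\ref{t:grok}). Nonconvexity is therefore not necessary for grokking on modular arithmetic.
\end{itemize}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of any array, and $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and nuclear norms. Standard basis vectors are $e_a$. The letter $C$ denotes absolute constants that may change from line to line, and $p$ is sufficiently large. ``With high probability'' means with probability tending to one as $p\to\infty$, uniformly in the other parameters.

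\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\ \midrule
$p$ & order of the group $G$, not necessarily prime\\
$D$, $d$ & largest and smallest dimension of a nontrivial irreducible representation\\
$\rho$, $N=\rho p^2$ & training fraction and expected number of samples\\
$h$, $r$, $L=\log h$ & number of heads, head dimension and log-width\\
$\beta$ & weight decay coefficient\\ \bottomrule
\end{tabular}
\end{center}

\section{Attention networks for algorithmic datasets}
The inputs are pairs $x=(a,b)$ in $\cX=G\times G$, with one-hot targets $T(x)=e_{ab}\in\R^p$. Each pair belongs to the training set $\Omega$ independently with probability $\rho$. The other pairs form the test set. Our model is unaffected by renaming either operand. The setting thus includes modular addition and subtraction, and multiplication and division of nonzero residues modulo a prime. In all these cases $D=d=1$.

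The sequence $X\in\R^{2\times2p}$ has rows $x_1=(e_a,0)$ and $x_2=(0,e_b)$. We put $z=x_1+x_2$. The network is a multi-head self-attention layer followed by sum pooling,
\begin{equation}\label{e:net}
f_\theta(x)=2\tau\sum_{j=1}^h\Big[\mathbf 1^\top\mathrm{softmax}\big(\tau^{-1}XQ_jK_j^\top X^\top\big)Xs\Big]w_j .
\end{equation}
The trained parameters $\theta$ are $Q_j,K_j\in\R^{2p\times r}$. The value vector $s=(\mathbf 1_p,-\mathbf 1_p)$ and the output vectors $w_j$ are frozen. The $w_j$ are independent and uniform on $\{\pm1\}^p$, so the architecture carries no information about the group law. The training objective is
\begin{equation}\label{e:obj}
\cF(\theta)=\frac12\sum_{x\in\Omega}\|f_\theta(x)-T(x)\|^2+\frac\beta2\|\theta\|^2 .
\end{equation}
We set $\Gamma=(h+p^{50})/\beta$ and assume, without optimizing exponents, that
\begin{equation}\label{e:ass}
p^{-1/3}\le\rho\le0.9,\quad p^{50}\le h\le e^{\sqrt p},\quad 1\le r\le5p,\quad e^{-\sqrt p}\le\beta\le1,\quad \Gamma^3\le\tau\le\infty .
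\end{equation}
The last condition keeps the attention scores small. After rescaling $Q_j$ and $K_j$, it describes a softmax at unit temperature with large output weights. The limit $\tau=\infty$ is linear attention. By polarization, it is also the quadratic network of \citet{gromov} with a frozen second layer $\pm w_j$.

We measure a predictor by its error and its average margin,
\[
\err(f)=\frac1{p^2}\sum_{x\in\cX}\min\{1,\|f(x)-T(x)\|_\infty\},\qquad
\mar(f)=\frac1{p^2}\sum_{a,b}\Big(f(a,b)_{ab}-\frac1p\sum_cf(a,b)_c\Big).
\]
A misclassified pair has $\|f(x)-T(x)\|_\infty\ge1/2$. Hence, with high probability, the test misclassification rate of every $f$ is at most $C\err(f)$.

\section{Attention-only networks}
\subsection{Convex attention layer}
For matrices $Z_j\in\R^{2p\times2p}$, consider the convex program
\begin{equation}\label{e:cvx}
\min_Z\ \cC(Z)=\frac12\sum_{x\in\Omega}\|f_Z(x)-T(x)\|^2+\beta\sum_{j=1}^h\|Z_j\|_*,\qquad f_Z(x)=\sum_{j=1}^h(z^\top Z_jz)\,w_j .
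\end{equation}
It is related to \eqref{e:obj} by the variational formula for the nuclear norm \citep{srebro}.

\begin{lemma}\label{l:lift}
Let $\|\theta\|\le2\sqrt\Gamma$ and $Z_j=Q_jK_j^\top\mathrm{diag}(s)$. Then $f_\theta$ and $f_Z$ differ by at most $\beta/p$ in every entry, and $\cC(Z)\le\cF(\theta)+\beta/p$. If $r\ge2p$, the optimal values of \eqref{e:obj} and \eqref{e:cvx} differ by at most $\beta/p$.
\end{lemma}

The vector-output programs of \citet{enm} split into a separate problem for each class. In \eqref{e:cvx} all classes share each $Z_j$, and our results rely on this sharing.

\subsection{Local minima of the training problem}
We call $\theta$ \emph{stable} if
\[
\cF(\theta)\le\beta\Gamma,\qquad\|\nabla\cF(\theta)\|\le\beta,\qquad\nabla^2\cF(\theta)\succeq-\beta I .
\]
The first condition is mild, since $\beta\Gamma\ge p^{50}$ while $\cF(0)\le p^2$. Every local minimum satisfies the other two. Define
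\[
B=p^{3/2}\min\Big\{\sqrt\rho,\ \sqrt{D/L}\Big\}.
\]
The two terms correspond to memorizing the training set and to representing the whole table.

\begin{theorem}\label{t:land}
With high probability, every stable $\theta$ satisfies $\cF(\theta)\le25\beta B$. In particular, $\min\cC\le26\beta B$. If $\tau=\infty$, the condition $\cF(\theta)\le\beta\Gamma$ can be dropped.
\end{theorem}

The proof extends a dimension count familiar from quadratic networks \citep{dl}. It applies even to heads of dimension one. The gain of $\sqrt L$ comes from a counting version of a property of random sign polytopes \citep{gh}. A related gain appears in algorithms for trilinear forms \citep{kn}.

Stable points can be found by gradient descent with an exponentially small perturbation,
\begin{equation}\label{e:gd}
\theta_{t+1}=\theta_t-\eta\nabla\cF(\theta_t)+e^{-p}\xi_t,\qquad\eta=\Gamma^{-3},
\end{equation}
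where the $\xi_t$ are independent standard Gaussian vectors. The proof uses the coupling argument of \citet{jin}.

\begin{lemma}\label{l:gd}
Suppose $\cF(\theta_0)\le\beta\Gamma/2$. With probability at least $1-e^{-p/2}$, some iterate with $\eta t\le\Gamma^{14}$ is stable, and $\cF(\theta_{t'})\le\cF(\theta_t)+\beta$ for all $t\le t'\le e^p$.
\end{lemma}

\subsection{Generalization and the critical number of heads}
A predictor is \emph{low-cost} if it equals $f_Z$ with $\cC(Z)\le30\beta B$, or $f_\theta$ with $\cF(\theta)\le29\beta B$. By Theorem~\ref{t:land}, all stable points and all solutions of \eqref{e:cvx} give low-cost predictors. The next theorem is our main result.

\begin{theorem}\label{t:gen}
With high probability, every low-cost predictor $f$ satisfies
\[
\text{(i)}\ \err(f)\le C\Big(\frac{D\log p}{\rho\log h}\Big)^{1/3},\qquad
\text{(ii)}\ |\mar(f)-1|\le C\sqrt{\frac{D}{\rho\log h}},
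\]
\[
\text{(iii)}\ |\mar(f)|\le C\sqrt{\rho+\frac{\rho\log h}{d}} .
\]
\end{theorem}

Take any modular arithmetic task, and fix $\rho$ and $\varepsilon\in(0,1)$. By (i), with $h=p^{C/(\rho\varepsilon^3)}$ heads, \emph{every} stable point has test accuracy at least $1-\varepsilon$. This holds although the network is large enough to fit arbitrary labels.

Parts (ii) and (iii) match. For abelian $G$,
\[
\mar(f)\to1\ \text{ if }\ \rho\log h\to\infty,\qquad\mar(f)\to0\ \text{ if }\ \rho\log h\to0 .
\]
In the second regime, with $\beta\le p^{-2}$, even the global optimum fits the training set and has vanishing average margin. The threshold depends on the group. For $\mathrm{PSL}_2$ over a prime field, both $D$ and $d$ have order $p^{1/3}$. A small constant training fraction then requires $\exp(\Omega(p^{1/3}))$ heads to reach margin $1/2$.

The regularization also produces sparsity across frequencies, as observed by \citet{nanda}. For a character $\chi$, let $\hat w_j(\chi)=\sum_cw_j(c)\overline{\chi(c)}$.

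\begin{proposition}\label{p:freq}
Let $G$ be abelian, $\varepsilon^2L\ge C\log p$, and $\mathcal S_j=\{\chi\ne1:|\hat w_j(\chi)|\ge\varepsilon\sqrt{pL}\}$. With high probability, $|\mathcal S_j|\le C/\varepsilon^2$ for all $j$, and the following holds for every low-cost $f_Z$. If the Fourier components $\chi(a)\chi(b)$ with $\chi\in\mathcal S_j$ are removed from each head $j$, the average margin falls to at most $60\varepsilon$.
\end{proposition}

\subsection{Extension to multi-digit outputs}
The factor $\log p$ in Theorem~\ref{t:gen}(i) comes from the number of classes. An output code \citep{db} reduces it. Let $4\le q\le p^{1/3}$ and $m=\lceil24\log p\rceil$. Draw independent uniformly random maps $\phi_1,\dots,\phi_m:G\to\{1,\dots,q\}$, and write $c\in G$ as the string $(\phi_1(c),\dots,\phi_m(c))$.

Digit $i$ is predicted by its own layer \eqref{e:net}, trained on $\Omega$ with targets $e_{\phi_i(ab)}\in\R^q$. This layer has $h=2^q$ heads of dimension $r=5p$, one for each output vector in $\{\pm1\}^q$. We keep \eqref{e:ass} except for the lower bound on $h$. To predict, we take the largest output of each layer and return the element whose string is nearest in Hamming distance.

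\begin{theorem}\label{t:dig}
With high probability, the following holds. If every layer is at a stable point or at a solution of its convex program, then the fraction of misclassified pairs is at most $C\big(D\log^2q/(\rho q)\big)^{1/3}$.
\end{theorem}

For modular arithmetic with fixed $\rho$ and fixed accuracy, $q$ is a constant. The model then has $O(\log p)$ heads and $O(p^2\log p)$ parameters. With $q=\lfloor\log_2p\rfloor$, it has $O(p\log p)$ heads and learns from any fraction $\rho\gg(\log\log p)^2/\log p$. In both cases Lemma~\ref{l:gd} finds a stable point in a number of iterations polynomial in $p$ and $1/\beta$.

\section{Grokking in the convex and nonconvex models}
We return to one-hot targets and compare two algorithms. The first is \eqref{e:gd}, initialized with independent centered Gaussian entries of variance $p^{20}/(2rh)$. The second is proximal gradient descent on \eqref{e:cvx}, started at $Z=0$ with step size $\eta p^{20}/h$. It uses no noise. The step sizes are chosen so that the two algorithms share a time scale.

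\begin{theorem}\label{t:grok}
Let $\beta\le p^{-30}$. With high probability:
\begin{itemize}
\item[(a)] Whenever $1\le\eta t\le p^{-30}/\beta$, both algorithms classify every training pair correctly and every test pair incorrectly.
\item[(b)] The convex iterates are low-cost whenever $\eta t\ge\Gamma$. The network iterates are low-cost whenever $\eta t\ge\Gamma^{14}$ and $t\le e^p$. Theorem~\ref{t:gen} applies at all these times.
\end{itemize}
\end{theorem}

Suppose $h$ is large enough that the bound in Theorem~\ref{t:gen}(i) is small. The convex model then memorizes by time $\eta t=1$, and generalizes at a time between $p^{-30}/\beta$ and $2h/\beta$. The delay arises because the loss is fitted quickly by a kernel interpolant, while the nuclear norm acts only at rate $\beta$.

\section{Conclusion}
We showed that an attention layer and its convex counterpart learn modular arithmetic at every stable point, found the critical width for the average margin, and proved that both models grok. Convexity thus preserves both the ability to learn the rule and the delay in learning it.

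The results have several limitations. The value and output weights are frozen, and the softmax operates near its linear regime. The exponents are far from practical sizes. At polynomial width we use more samples than the non-algorithmic bound of \citet{mohamadi}. Theorem~\ref{t:gen}(iii) shows that this is unavoidable for a constant margin in our one-hot model, but it does not exclude correct classification with a vanishing margin. Our upper bounds control accuracy and truncated entrywise error, and not the squared test loss.

\appendix
\section{Proofs of the results in the main paper}
We use the Hoeffding, Bernstein, symmetrization and contraction inequalities \citep{blm}, and the following facts.
\begin{itemize}
\item[(F1)] For $h$ i.i.d.\ points in $\R^p$, the expected supremum over halfspaces of the absolute difference between empirical and true probability is at most $C\sqrt{p/h}$ \citep[Section 8.3]{versh}.
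\item[(F2)] The expected operator norm of a matrix with i.i.d.\ centered entries is at most $C$ times the expected largest Euclidean norm of a row or column \citep{seginer}.
\item[(F3)] A convex $1$-Lipschitz function of independent vectors, each of norm at most $1$, has variance at most $4$. This follows from the Efron--Stein inequality.
\item[(F4)] Proximal gradient descent for a convex problem, started at $0$ with step $\eta'$ at most the inverse smoothness constant, has optimality gap at most $\|Z^*\|^2/(2\eta't)$ after $t$ steps, for any minimizer $Z^*$ \citep{bt}.
\end{itemize}
We replace $K_j$ by $\mathrm{diag}(s)K_j$ throughout. This orthogonal change of variables preserves the penalty, the algorithm and the law of the initialization.

\subsection{Proof of Lemma \ref{l:lift}}
Since $Xs=(1,-1)^\top$ and $x_1-x_2=\mathrm{diag}(s)z$, the network and its limit at $\tau=\infty$ are
\[
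f_\theta(x)=\sum_jw_j\sum_{i=1}^22\tau\tanh\Big(\frac{x_i^\top Q_jK_j^\top z}{2\tau}\Big),\qquad f^\infty_\theta(x)=\sum_j(z^\top Q_jK_j^\top z)\,w_j .
\]
Let $\cF_\infty$ be the objective of $f^\infty$. Each entry of $f^\infty_\theta$ is a quadratic form bounded by $\|\theta\|^2$. For $0\le k\le3$, the $k$th derivative of $2\tau\tanh(u/2\tau)-u$ is at most $C|u|^{3-k}/\tau^2$ in absolute value. By the chain rule, the $k$th derivative of an entry of $f_\theta-f^\infty_\theta$ has norm at most
\[
C\tau^{-2}\sum_j\|(Q_j,K_j)\|^{6-k}\le C\tau^{-2}\|\theta\|^{6-k}.
\]
On the ball $\|\theta\|\le2\sqrt\Gamma$ this is at most $C\Gamma^{-3}\le\beta/p$. The loss is a sum of at most $p^3$ squares. Its derivatives of orders one to three are therefore $O(p^3\Gamma^{3/2})$, and those of $\cF-\cF_\infty$ up to order three are $O(p^3\Gamma^{-2})$. So on this ball
\begin{equation}\label{e:smooth}
\|\nabla^k\cF\|_\op\le\Gamma^2\quad(1\le k\le3),\qquad\|\nabla^k(\cF-\cF_\infty)\|_\op\le\beta/p\quad(0\le k\le2).
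\end{equation}
Finally, $\|QK^\top\|_*\le\frac12(\|Q\|^2+\|K\|^2)$ gives $\cC(Z)\le\cF_\infty(\theta)$. If $r\ge2p$, every $Z_j$ has a factorization attaining equality, so $\min\cC=\min\cF_\infty$. The minimizers of $\cF$ and $\cF_\infty$ lie in the ball, and the lemma follows. \qed

\subsection{Proof of Theorem \ref{t:land}}
Let $\cW=\{\mu\in\R^p:\|\mu\|_\infty\le1/2,\ \|\mu\|^2\le L/4\}$.

\textbf{Output vectors.} We claim that with high probability
\begin{equation}\label{e:depth}
\#\{j:\ip\zeta{w_j}\ge\ip\zeta\mu\}>p^3\quad\text{for all }\zeta\in\R^p,\ \mu\in\cW,\qquad\Big\|\sum_jw_jw_j^\top-hI\Big\|\le p^2\sqrt h .
\end{equation}
The second bound follows from Markov's inequality, since the expected square is at most $p^2h$.

For the first, take $\zeta\ne0$ and let $P_\mu$ be the product measure on $\{\pm1\}^p$ with mean $\mu$. Under $P_\mu$, the variable $Y=\ip\zeta{w-\mu}$ is centered, with $\E Y^2\ge\frac34\|\zeta\|^2$ and $\E Y^4\le C\|\zeta\|^4$. H\"older's inequality gives
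\[
(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\le\E|Y|=2\E Y_+\le2\big(\E Y^2\cdot P_\mu(Y\ge0)\big)^{1/2},
\]
so $P_\mu(Y\ge0)\ge1/C$. The density of $P_\mu$ with respect to the uniform measure $P_0$ has second moment $\prod_c(1+\mu_c^2)\le h^{1/4}$. By Cauchy--Schwarz, $P_0(Y\ge0)\ge h^{-1/4}/C$. By (F1) and Markov's inequality, all the counts in \eqref{e:depth} are at least $h^{3/4}/C-p\sqrt h>p^3$ with high probability. We also assume $|\Omega|\le2N$.

\textbf{Second-order condition.} Let $\theta$ be stable. By \eqref{e:smooth}, $\|\nabla\cF_\infty\|\le2\beta$ and $\nabla^2\cF_\infty\succeq-2\beta I$. This is the only use of $\cF(\theta)\le\beta\Gamma$. Let $R=T-f^\infty_\theta$ on $\Omega$ and $R=0$ elsewhere. Define
\[
M(w)=\sum_{x\in\Omega}\ip{R(x)}w\,z_xz_x^\top .
\]
Its upper right block is the $p\times p$ matrix $R_w$ with entries $\ip{R(a,b)}w$. Let $J_\Omega$ be the Jacobian of $f_\theta^\infty$ on $\Omega$, which has rank at most $p^3$. In a direction $\dot\theta=(\dot Q_j,\dot K_j)_j$, the Hessian of $\cF_\infty$ equals
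\begin{equation}\label{e:hess}
\|J_\Omega\dot\theta\|^2+\beta\|\dot\theta\|^2-2\sum_j\mathrm{trace}\big(\dot Q_j^\top M(w_j)\dot K_j\big).
\end{equation}
Call head $j$ exceptional if $\|M(w_j)\|_\op>3\beta$. Its top singular vectors give a unit direction, supported on head $j$, with $2\,\mathrm{trace}(\dot Q_j^\top M(w_j)\dot K_j)>3\beta$. If there were more than $p^3$ exceptional heads, the span of these directions would contain a unit vector in $\ker J_\Omega$. At that vector \eqref{e:hess} would be less than $-2\beta$. So at most $p^3$ heads are exceptional.

Now let $\mu\in\cW$, and let $u,v$ be top singular vectors of $M(\mu)$. Apply \eqref{e:depth} to the linear functional $w\mapsto u^\top M(w)v$. Some non-exceptional head has $u^\top M(w_j)v\ge\|M(\mu)\|_\op$. Therefore
\begin{equation}\label{e:dual}
\|R_\mu\|_\op\le\|M(\mu)\|_\op\le3\beta\qquad\text{for all }\mu\in\cW .
\end{equation}

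\textbf{Cost of the table.} Consider the functions $\psi=\sqrt{d_\pi/p}\,\pi_{il}$, where $\pi$ ranges over the irreducible unitary representations and $d_\pi$ is the dimension. These $p$ functions form an orthonormal basis of $\mathbb C^G$, and $\|\psi\|_\infty\le\sqrt{D/p}$. The matrix $V_\psi(a,b)=\psi(ab)$ has rank at most $D$ and Euclidean norm $\sqrt p$. Thus
\begin{equation}\label{e:four}
T=\sum_\psi V_\psi\otimes\bar\psi=\sum_\psi\big(\mathrm{Re}V_\psi\otimes\mathrm{Re}\,\psi+\mathrm{Im}V_\psi\otimes\mathrm{Im}\,\psi\big),\qquad\|V_\psi\|_*\le\sqrt{Dp}.
\end{equation}
Since $D,L\le\sqrt p$, the real and imaginary parts of $\frac12\sqrt L\,\psi$ lie in $\cW$. Hence
\begin{equation}\label{e:cost}
T=\sum_iV_i\otimes\mu_i\quad\text{with}\quad\mu_i\in\cW,\quad\sum_i\|V_i\|_*\le4p^{3/2}\sqrt{D/L}.
\end{equation}
Together with \eqref{e:dual}, this gives $\ip RT\le12\beta p^{3/2}\sqrt{D/L}$.

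\textbf{Cost of memorization.} By \eqref{e:depth}, the sum of $w_jw_j^\top$ over non-exceptional heads is at least $(h-p^2\sqrt h-p^4)I\succeq hI/2$. Each of these heads has $\|R_{w_j}\|^2\le9\beta^2p$. Summing gives $\|R\|^2\le18\beta^2p$, so $\ip RT\le\|R\|\sqrt{2N}\le6\beta p^{3/2}\sqrt\rho$. In all, $\ip RT\le12\beta B$.

\textbf{First-order condition.} Since $f^\infty_\theta$ is homogeneous of degree two,
\[
\beta\|\theta\|^2+2\|R\|^2-2\ip RT=\ip\theta{\nabla\cF_\infty}\le2\beta\|\theta\|\le\tfrac\beta2\|\theta\|^2+2\beta .
\]
It follows that
\begin{equation}\label{e:first}
\cF_\infty(\theta)\le2\ip RT+2\beta .
\end{equation}
As $B\ge p^{5/4}$, we get $\cF(\theta)\le25\beta B$. A global minimizer of $\cF$ is stable, so Lemma~\ref{l:lift} gives the bound on $\min\cC$. \qed

\subsection{Proof of Lemma \ref{l:gd}}
We have $\Gamma=e^{O(\sqrt p)}$. Except with probability $2e^{-p}$, all $\xi_t$ with $t\le e^p$ have norm at most $2\sqrt{4prh}$. Let $\Delta_t=\theta_{t+1}-\theta_t$. If $\cF(\theta_t)\le\beta\Gamma$, then $\|\theta_t\|\le\sqrt{2\Gamma}$ and $\|\Delta_t\|\le1$. By \eqref{e:smooth},
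\[
\cF(\theta_{t+1})-\cF(\theta_t)\le\frac{\ip{e^{-p}\xi_t-\Delta_t}{\Delta_t}}\eta+\frac{\Gamma^2}2\|\Delta_t\|^2\le-\frac{\|\Delta_t\|^2}{4\eta}+\frac{e^{-2p}\|\xi_t\|^2}{2\eta}.
\]
The last terms sum to at most $e^{-p/2}\le\beta$ over $t\le e^p$. By induction $\cF(\theta_t)\le\beta\Gamma$ throughout. This proves the monotonicity claim and gives $\sum_t\|\Delta_t\|^2\le4\eta\Gamma$.

Consider the first $\lceil4\Gamma^{12}\rceil$ consecutive windows of $n=\lceil5p/(\eta\beta)\rceil$ steps. We have $\eta n\le\Gamma$, so they end before $\eta t=\Gamma^{14}$. Call a window quiet if its iterates stay within $\Gamma^{-5}$ of its starting point. By the pigeonhole principle and Cauchy--Schwarz, some window is quiet. At its start, $\|\nabla\cF\|\le2\Gamma^{-5}/\eta\le\beta$.

It remains to bound the probability that a window is quiet when its starting point has $\cF\le\beta\Gamma$ and a Hessian $H$ with $\lambda_{\min}(H)<-\beta$. Let $u$ be a corresponding unit eigenvector, and let $\vartheta=1-\eta\lambda_{\min}(H)=\|I-\eta H\|_\op$. Condition on all the noise except the component $g$ along $u$ of the first noise vector in the window. Suppose two values $g,g'$ both make the window quiet. The difference of the two trajectories satisfies
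\[
\delta_1=e^{-p}(g-g')u,\qquad\delta_{k+1}=(I-\eta H+\eta H_k)\delta_k,\qquad\|H_k\|_\op\le\Gamma^{-3}.
\]
Expanding the product gives
\[
\|\delta_n-\vartheta^{n-1}\delta_1\|\le\big((\vartheta+\eta\Gamma^{-3})^{n-1}-\vartheta^{n-1}\big)\|\delta_1\|\le\tfrac12\vartheta^{n-1}\|\delta_1\| .
\]
Since $\|\delta_n\|\le2\Gamma^{-5}$ and $\vartheta^{n-1}\ge e^{2p}$, we obtain $|g-g'|\le e^{-p}$. The probability is thus at most $e^{-p}$. A union bound over the windows completes the proof. \qed

\subsection{A uniform generalization bound}
Let $S$ be the $0/1$ matrix of $\Omega$. Put $\lambda=\sqrt{\rho p}$, $\gamma=\sqrt{\rho/p}$ and $\Psi(t)=\min\{t^2/\gamma,|t|\}$. The threshold $\gamma$ separates light and heavy pairs as in \citet{fks}. Fix a $\frac12$-net $\mathcal N$ of the unit sphere of $\R^p$ with $|\mathcal N|\le5^p$. Its convex hull contains the ball of radius $\frac12$.

\begin{lemma}\label{l:samp}
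With high probability, the following hold for all $\|u\|,\|v\|\le1$ and $\|w\|_\infty\le1$.
\begin{itemize}
\item[(a)] The row sums $n_a$ and column sums $n'_b$ of $S$ are $\rho p+O(\sqrt{\rho p\log p})$. Any two rows have inner product at least $0.9\rho^2p$.
\item[(b)] $\sum_{(a,b)\in\Omega}\Psi(u_av_b)\le C\lambda$.
\item[(c)] $|\sum_{a,b}(S_{ab}-\rho)u_av_bw(ab)|\le C\lambda$. In particular, $\|S-\rho\mathbf{11}^\top\|_\op\le C\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Bernstein's inequality, since $\rho^2p\ge p^{1/3}$.

For (b), note that $\rho\sum_{a,b}\Psi(u_av_b)\le\rho/\gamma=\lambda$. The function $\Psi$ is $2$-Lipschitz and vanishes at $0$. With independent signs $\epsilon_{ab}$, symmetrization, contraction and (F2) give
\[
\E\sup_{u,v}\Big|\sum_{a,b}(S_{ab}-\rho)\Psi(u_av_b)\Big|\le8\,\E\|(\epsilon_{ab}S_{ab})\|_\op\le C\lambda .
\]
The supremum of the sum in (b) is a convex $1$-Lipschitz function of $S$. So (b) follows from (F3) and Chebyshev's inequality.

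For (c), convexity lets us assume $u,v\in\mathcal N$ and $w\in\{\pm1\}^p$, at the cost of a factor $4$. The terms with $|u_av_b|>\gamma$ contribute at most $\sum(S_{ab}+\rho)\Psi(u_av_b)\le C\lambda$. The other terms are bounded by $\gamma$ and have total variance at most $\rho=\gamma\lambda$. By Bernstein's inequality, their sum exceeds $C\lambda$ in absolute value with probability at most $e^{-5p}$. There are at most $50^p<e^{4p}$ triples.
\end{proof}

Call $A:\cX\to\R^q$ \emph{additive} if $A(a,b)=\alpha_a+\alpha'_b$. Let $\|\cdot\|_\at$ be the norm whose unit ball is the convex hull of the tensors $u\otimes v\otimes w$ with $\|u\|,\|v\|,\|w\|_\infty\le1$.

\begin{lemma}\label{l:unif}
Fix $2\le q\le p$ and $B'\ge p$, and let $\kappa=B'^2/(pN)$. With high probability, the following holds for all $E=A+\Phi:\cX\to\R^q$ with $A$ additive, $\|\Phi\|_\at\le B'$ and $\sum_\Omega\|E(x)\|^2\le B'$:
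\[
\frac1{p^2}\sum_{x\in\cX}\min\{1,\|E(x)\|_\infty\}\le C(\kappa\log q)^{1/3},\qquad\text{and}\quad|\mar(E)|\le C\sqrt\kappa\ \text{ if }q=p .
\]
\end{lemma}
\begin{proof}
Subtracting their means from the factors $u$ and $v$ changes $\Phi$ by an additive function and does not increase their norms. So we may assume that all these factors sum to zero. We have $B'\lambda=N\sqrt\kappa$. Since $B'\ge p$, we also have $\sum_\Omega\|E(x)\|_\infty\le\sqrt{2NB'}\le2N\sqrt\kappa$.

\textbf{Step 1: the additive part.} Let $g_a=\sum_bS_{ab}A(a,b)$ and $g'_b=\sum_aS_{ab}A(a,b)$. For factors $u,v$ as above, Lemma~\ref{l:samp}(c) gives $\sum_a|u_a||(Sv)_a|\le C\lambda$, and likewise for columns. Since $A=E-\Phi$,
\[
\Delta:=\sum_a\|g_a\|_\infty+\sum_b\|g'_b\|_\infty\le CN\sqrt\kappa .
\]
Shift a constant between $\alpha$ and $\alpha'$ so that $\sum_a\alpha_a=0$. We have
\begin{equation}\label{e:rows}
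n_a\alpha_a+\sum_bS_{ab}\alpha'_b=g_a,\qquad n'_b\alpha'_b+\sum_aS_{ab}\alpha_a=g'_b .
\end{equation}
Put $W_{aa'}=\sum_bS_{ab}S_{a'b}/n'_b$. Then $\sum_aW_{aa'}=n_{a'}$, and $W_{aa'}\ge\rho/2$ by Lemma~\ref{l:samp}(a). Eliminating $\alpha'$ gives
\[
n_a\alpha_a=\sum_{a'}\Big(W_{aa'}-\frac\rho2\Big)\alpha_{a'}+g_a-\sum_b\frac{S_{ab}}{n'_b}g'_b .
\]
Taking norms and summing over $a$ yields $\frac12\rho p\sum_a\|\alpha_a\|_\infty\le\Delta$. The second equation in \eqref{e:rows} then gives $\rho p\sum_b\|\alpha'_b\|_\infty\le C\Delta$. Consequently
\begin{equation}\label{e:add}
\frac1{p^2}\sum_\cX\|A(x)\|_\infty\le C\sqrt\kappa,\qquad\frac1N\sum_\Omega\|\Phi(x)\|_\infty\le\frac1N\sum_\Omega\big(\|E(x)\|_\infty+\|A(x)\|_\infty\big)\le C\sqrt\kappa .
\end{equation}

\textbf{Step 2: the margin.} Let $q=p$. Since $\sum_x\Phi(x)=0$, we have $N\mar(\Phi)=\rho\sum_{a,b}\Phi(a,b)_{ab}$. By Lemma~\ref{l:samp}(c), this is within $CB'\lambda$ of $\sum_\Omega\Phi(a,b)_{ab}$. Now \eqref{e:add} gives $|\mar(E)|\le C\sqrt\kappa$.

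\textbf{Step 3: a finite family.} We may assume $\varepsilon:=(\kappa\log q)^{1/3}\le1$. Let $k=\lceil\varepsilon N/p\rceil$. Consider all tensors
\[
\widetilde\Phi=\frac{4B'}k\sum_{i=1}^ku^i\otimes v^i\otimes w^i,\qquad u^i,v^i\in\mathcal N,\quad w^i\in\{\pm1\}^q .
\]
There are at most $e^{4kp}$ of them. For a fixed one, put $\ell_x=\min\{1,\|\widetilde\Phi(x)\|_\infty\}$. Since $1-e^{-\ell}\ge\ell/2$ on $[0,1]$, we have $\E\exp(\frac\rho2\sum_\cX\ell_x-\sum_\Omega\ell_x)\le1$. By Markov's inequality and a union bound, with high probability the whole family satisfies
\begin{equation}\label{e:fam}
\frac1{p^2}\sum_\cX\ell_x\le\frac2N\sum_\Omega\ell_x+\frac{10kp}N .
\end{equation}

\textbf{Step 4: approximation.} We use Maurey's sampling argument \citep{pisier}. Write $\Phi=4B'\,\E[u\otimes v\otimes w]$ for a distribution on $\mathcal N\times\mathcal N\times\{\pm1\}^q$, and form $\widetilde\Phi$ from $k$ independent samples. Fix $x=(a,b)$ and let $\bar\Psi_x=\E\Psi(u_av_b)$. Split $u_av_b$ according to whether its absolute value exceeds $\gamma$. The large part has mean absolute value at most $\bar\Psi_x$, and we bound it by the triangle inequality. The small part has second moment at most $\gamma\bar\Psi_x$. We bound it by symmetrization and the sub-Gaussian maximal inequality over the $q$ coordinates. This gives
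\[
\E\|\widetilde\Phi(x)-\Phi(x)\|_\infty\le CB'\Big(\bar\Psi_x+\sqrt{\gamma\bar\Psi_x\log q/k}\Big).
\]
The averages of $\bar\Psi_x$ over $\cX$ and over $\Omega$ are both at most $C/\sqrt{pN}$, the second by Lemma~\ref{l:samp}(b). Also $\gamma/\sqrt{pN}=p^{-2}$. By Jensen's inequality, for some $\widetilde\Phi$ both averages of $\|\widetilde\Phi(x)-\Phi(x)\|_\infty$ are at most
\[
C\Big(\sqrt\kappa+\frac{B'}p\sqrt{\frac{\log q}k}\Big)\le C\Big(\sqrt\kappa+\sqrt{\frac{\kappa\log q}\varepsilon}\Big)\le C\varepsilon .
\]
Finally, $kp/N\le\varepsilon+p/N\le\varepsilon+\kappa\le C\varepsilon$. Combining these bounds with \eqref{e:add} and \eqref{e:fam} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:gen}}
By Lemma~\ref{l:lift} it suffices to treat $f_Z$, since an entrywise change of $1/p$ is absorbed in all three bounds. Split $Z_j$ into four $p\times p$ blocks and put $V_j=Z_j^{12}+(Z_j^{21})^\top$. Then
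\begin{equation}\label{e:split}
f_Z=(\text{additive})+\sum_jV_j\otimes w_j,\qquad\sum_j\|V_j\|_*\le2\sum_j\|Z_j\|_*\le60B .
\end{equation}
By \eqref{e:cost}, $\|T\|_\at\le4p^{3/2}\sqrt{D/L}$. Also $\sum_\Omega\|f_Z(x)-T(x)\|^2\le60B$. Apply Lemma~\ref{l:unif} to $E=f_Z-T$, with $q=p$ and $B'=64p^{3/2}\sqrt{D/L}$. Since $\mar(T)=1-1/p$, this proves (i) and (ii).

For (iii), let $Y_j(a,b)=w_j(ab)-\frac1p\sum_cw_j(c)$. Additive functions have zero average margin, because each label occurs once in every row and column. Hence
\begin{equation}\label{e:mar}
\mar(f_Z)=p^{-2}\sum_j\ip{V_j}{Y_j}.
\end{equation}
Up to a permutation of columns, $Y_j$ is a group convolution matrix. Therefore $\|Y_j\|_\op=\max_{\pi\ne1}\|\sum_cw_j(c)\pi(c)\|_\op$. For unit vectors $u,v\in\mathbb C^{d_\pi}$, Schur orthogonality gives $\sum_c|u^*\pi(c)v|^2=p/d_\pi$. Apply Hoeffding's inequality, with a union bound over $h$ heads, at most $p$ representations, and at most $9^{4d_\pi}$ pairs from a $\frac14$-net. With high probability,
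\[
\max_j\|Y_j\|_\op\le C\max_{\pi\ne1}\sqrt{(p/d_\pi)(d_\pi+L)}\le C\sqrt{p(1+L/d)} .
\]
Part (iii) follows from \eqref{e:split}, \eqref{e:mar} and $B\le\sqrt\rho\,p^{3/2}$. \qed

\subsection{Proof of Proposition \ref{p:freq}}
Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $\mathbb C^{\mathcal S}$, and take a union bound over all heads and all sets $\mathcal S$ of characters. With high probability,
\[
\frac1p\sum_{\chi\in\mathcal S}|\hat w_j(\chi)|^2\le C(|\mathcal S|\log p+L)\qquad\text{for all }j,\mathcal S .
\]
For $\mathcal S=\mathcal S_j$ the left side is at least $|\mathcal S_j|\varepsilon^2L$, which gives $|\mathcal S_j|\le C/\varepsilon^2$.

We have $Y_j=\frac1p\sum_{\chi\ne1}\hat w_j(\chi)\,\chi\otimes\chi$. Removing Fourier components is an orthogonal projection. The new margin is therefore \eqref{e:mar} with the terms $\chi\in\mathcal S_j$ deleted from $Y_j$. The remaining matrix has operator norm at most $\varepsilon\sqrt{pL}$, and $60B\varepsilon\sqrt{pL}\le60\varepsilon p^2$. \qed

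\subsection{Proof of Theorem \ref{t:dig}}
The proofs of Lemmas~\ref{l:lift} and \ref{l:gd}, and of \eqref{e:hess} and \eqref{e:first}, use neither the lower bound on $h$ nor the law of the sign vectors. They apply to each layer here.

Fix a digit $\phi$ and let $T^\phi$ be its target. Summing \eqref{e:four} over classes with the same digit gives $T^\phi=\sum_\psi V_\psi\otimes\mu_\psi$, where $\mu_\psi=\sum_c\overline{\psi(c)}\,e_{\phi(c)}$. For the constant $\psi$ we have $\|\mu_\psi\|_\infty\le\sqrt p$. For any other $\psi$, each coordinate of $\mu_\psi$ has mean zero and variance at most $1/q$, and is a sum of independent terms bounded by $p^{-1/4}$. Bernstein's inequality and $q\le p^{1/3}$ give $\E\|\mu_\psi\|_\infty\le C\sqrt{\log q/q}$.

By Parseval's identity, $\sum_\psi\|\mu_\psi\|_\infty$ is a convex $\sqrt p$-Lipschitz function of the vectors $e_{\phi(c)}$. By (F3), it exceeds its mean by $p/\sqrt q$ with probability at most $4q/p$. So with high probability all $m$ digits satisfy
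\[
\|T^\phi\|_\at\le2\sqrt{Dp}\sum_\psi\|\mu_\psi\|_\infty\le B_q:=Cp^{3/2}\sqrt{D\log q/q}.
\]

Consider a stable point of this layer. Since $r>4p$, each head has a unit vector $g$ with $Q_jg=K_jg=0$. The directions $(\dot Q_j,\dot K_j)=(ug^\top,vg^\top)$ lie in $\ker J_\Omega$. By \eqref{e:hess}, no head is exceptional. All sign vectors occur, so convexity gives $\|R_w\|_\op\le3\beta$ for all $w\in[-1,1]^q$. Hence $\ip R{T^\phi}\le3\beta B_q$, and \eqref{e:first} gives $\cC(Z)\le\cF_\infty(\theta)\le7\beta B_q$ for the lift $Z$ of $\theta$. Solutions of the convex program then satisfy the same bound.

Decompose $f_Z$ as in \eqref{e:split}, and apply Lemma~\ref{l:unif} with $B'=15B_q$. The event in that lemma is the same for all digits. Each digit is therefore wrong on at most a fraction $C(D\log^2q/(\rho q))^{1/3}$ of the pairs.

By Hoeffding's inequality, two given strings agree in at least $m/2$ places with probability at most $e^{-m/8}\le p^{-3}$. So with high probability all distances exceed $m/2$, and decoding is correct whenever at most $m/4$ digits are wrong. Markov's inequality over the pairs finishes the proof. \qed

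\subsection{Proof of Theorem \ref{t:grok}}
Part (a) is a lazy training argument \citep{cob}. Let $\cK(x,x')=\ip{z_x}{z_{x'}}^2$, and let $U$ have rows $z_x^\top$ for $x\in\Omega$. Then $\cK(x,x')=2\cdot\mathbf 1[x=x']+\ip{z_x}{z_{x'}}$. Hence $\|\cK\|_\op\le2p+2$ and $\cK_{\Omega\Omega}=2I+UU^\top$. Let $f^\circ=\cK_{\cX\Omega}\cK_{\Omega\Omega}^{-1}T_\Omega$ be the kernel interpolant.

\textbf{The interpolant misclassifies every test pair.} For a test pair $(a,b)$ we have $f^\circ(a,b)=z^\top H^{-1}U^\top T_\Omega$, where $H=U^\top U+2I$. Let $c$ be the label of some training pair in row $a$, and let $\nu=U^\top T_\Omega(e_c-e_{ab})\in\{0,\pm1\}^{2p}$. The label $ab$ does not occur among the training pairs of row $a$ or column $b$. So $z^\top\nu\ge1$.

Fix a row and a label, and count the training pairs in that row whose column contains a training pair with that label. This is a sum of $p$ independent Bernoulli variables, all but one of mean $\rho^2$. With high probability, all such counts and their analogues for columns are $\rho^2p+O(\sqrt{\rho^2p\log p})$. Together with Lemma~\ref{l:samp}(a), this gives
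\[
\|\nu-H\nu/(\rho p)\|_\infty\le C\epsilon,\qquad\epsilon=\sqrt{\log p/(\rho p)} .
\]
We have $Us=0$, and Lemma~\ref{l:samp} shows that $H\succeq\frac12\rho pI$ on $s^\perp$. Let $g$ be the projection of $H^{-1}\nu-\nu/(\rho p)$ onto $s^\perp$. This projection commutes with $H$ and at most doubles the $\ell_\infty$ norm. So $\|Hg\|_\infty\le C\epsilon$ and $\|g\|\le C\epsilon\sqrt p/(\rho p)$. Each row of $H$ has diagonal entry at least $\rho p/2$ and at most $2\rho p$ other nonzero entries, all equal to one. Therefore
\[
\tfrac12\rho p\,\|g\|_\infty\le C\epsilon+\sqrt{2\rho p}\,\|g\|\le C\epsilon/\sqrt\rho=o(1).
\]
Since $z\perp s$, we conclude that
\begin{equation}\label{e:wrong}
f^\circ(a,b)_c-f^\circ(a,b)_{ab}=z^\top\nu/(\rho p)+z^\top g\ge1/(2p).
\end{equation}

\textbf{Tracking the interpolant.} Let $\bar\eta=\eta p^{20}$, and consider times with $\beta\eta t\le p^{-30}$. Suppose predictors $f_t$, with training residuals $R_t$, satisfy
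\begin{equation}\label{e:track}
\|f_0\|\le p^{-3},\qquad f_{t+1}=f_t+\bar\eta\,\cK_{\cX\Omega}R_t+\bar\eta E_t,\qquad\|E_t\|\le p^{-6}\|R_t\|+p^3\beta .
\end{equation}
Since $2I\preceq\cK_{\Omega\Omega}\preceq I/\bar\eta$, we get $\|R_{t+1}\|\le(1-\bar\eta)\|R_t\|+\bar\eta p^3\beta$. Hence
\begin{equation}\label{e:sums}
\|R_t\|\le2p(1-\bar\eta)^t+p^3\beta,\qquad\bar\eta\sum_{k<t}\|R_k\|\le3p,\qquad\bar\eta\sum_{k<t}\|E_k\|\le4p^{-5}.
\end{equation}
Thus $f_t$ is within $2p^{-3}$ of the range of $\cK_{\cX\Omega}$. As $\|\cK_{\cX\Omega}\cK_{\Omega\Omega}^{-1}\|_\op\le p+1$, it follows that $\|f_t-f^\circ\|\le Cp(\|R_t\|+p^{-3})$. For $\eta t\ge1$ this is $O(p^{-2})$, and \eqref{e:wrong} gives (a). It remains to verify \eqref{e:track} for both algorithms and to prove (b).

\textbf{The convex model.} The step size is $\eta'=\bar\eta/h$. A gradient step changes the predictor by $\eta'(\cK_{\cX\Omega}\otimes\sum_jw_jw_j^\top)R_t$. The proximal step changes each $Z_j$ by at most $\eta'\beta$ in operator norm, and so each output entry by at most $2\bar\eta\beta$. With \eqref{e:depth}, this gives \eqref{e:track}.

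The smoothness constant of the loss is at most $2h(2p+2)\le1/\eta'$. By Theorem~\ref{t:land}, $\|Z^*\|\le26B$. If $\eta t\ge\Gamma$, then $\eta't\ge p^{20}/\beta$, and (F4) bounds the optimality gap by $4\beta B$. This proves (b) for the convex model.

\textbf{The network.} Take $f_t=f^\infty_{\theta_t}$. By Lemma~\ref{l:lift}, it differs from the true output by at most $\beta/p$ per entry on the ball $\|\theta\|\le2\sqrt\Gamma$. Let $J(\theta)$ be the Jacobian of $f^\infty_\theta$ on all of $\cX$. It is linear in $\theta$, and $\|J(\theta)\|_\op\le2p^{3/2}\|\theta\|$. The entry of $JJ^\top$ at $(x,c),(x',c')$ is
\[
\sum_jw_j(c)w_j(c')\ip{z_x}{z_{x'}}\,z_x^\top(Q_jQ_j^\top+K_jK_j^\top)z_{x'} .
\]
At initialization, $JJ^\top$ has mean $p^{20}\cK\otimes I$ and $f_0$ has mean zero. Their entries have variance at most $Cp^{40}/h\le Cp^{-10}$. So with high probability
\[
\|f_0\|\le p^{-3},\qquad\|JJ^\top-p^{20}\cK\otimes I\|\le1,\qquad\|\theta_0\|^2\le3p^{21}.
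\]
As long as $\|\theta_t-\theta_0\|\le1$, we then have $\|J\|_\op\le4p^{12}$ and $\|JJ^\top-p^{20}\cK\otimes I\|_\op\le Cp^{13.5}$. The update is $\Delta_t=\eta(J_\Omega^\top R_t+\omega_t)$, where $\omega_t$ collects the weight decay, the error in \eqref{e:smooth} and the noise. On the noise event in the proof of Lemma~\ref{l:gd}, $\|\omega_t\|\le3\beta p^{10.5}$. Exactly,
\[
f_{t+1}=f_t+J\Delta_t+f^\infty_{\Delta_t},\qquad\|f^\infty_{\Delta_t}\|\le p^{3/2}\|\Delta_t\|^2 .
\]
Using $\eta\le p^{-150}$, and $\|R_t\|\le3p$ from \eqref{e:sums} by induction, we get $\|E_t\|\le C(p^{-6.5}\|R_t\|+p^{2.5}\beta)$. This is \eqref{e:track}. By \eqref{e:sums}, the total movement is at most $12p^{13}/p^{20}+3p^{10.5-30}<1$, which closes the induction.

Finally, $\cF(\theta_0)\le p^{22}\le\beta\Gamma/2$. By Lemma~\ref{l:gd}, a stable point is reached by time $\eta t=\Gamma^{14}$. By Theorem~\ref{t:land} and the monotonicity in Lemma~\ref{l:gd}, $\cF(\theta_t)\le25\beta B+\beta\le29\beta B$ from then until $t=e^p$. \qed

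\end{document}
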